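\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbf{P}_n}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The cost of simulating moderate deviations\\ of differentiable statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many evaluations of a statistical functional $T$ a Monte Carlo
method needs, in the worst case, to estimate the probability of a moderate
deviation $T(\Pn)>a_n$. The observations are i.i.d.\ with a continuous law on
the line, and $T$ has a known influence function of bounded variation. If the
remainder of $T$ is only assumed quadratic in the Kolmogorov norm, the cost is
exponential in $na_n^3$. If the remainder is also $O(u)$-Lipschitz on the ball
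of radius $u$, the problem reduces to a conditioned random walk as long as
$a_n=o(n^{-1/4})$. In this second class the cost of an error $\Delta\ge1/10$ on
the log-probability is exponential in
$\min\{(na_n^4)^{1/3},(na_n^4/\Delta)^{1/2}\}$. Upper and lower bounds agree up
to constants in the exponent. The cube root is attained by an explicit sampling
scheme, whereas twisting by the influence function has relative variance at least
exponential in $na_n^4$, already for ratio M-estimators.
\end{abstract}

\tableofcontents

\section{Introduction and notation}

An Importance Sampling (IS) scheme replaces the law of a sample by a law under
which a rare event is frequent, and corrects for the change by a likelihood
ratio. It performs well when the new law is close to the conditional law given
the event. For an event defined by a sample mean this conditional law is well
understood. Most statistics are only approximately means, and the usual practice
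is to sample as if the statistic were equal to its linear part. We ask how far
into the tail this can work, and what the best method costs beyond that point.

Let $\mathbf X_1,\dots,\mathbf X_n$ be i.i.d.\ with a continuous law $P$ on
$\mathbb R$, and let $\Pn$ be their empirical measure. The quantity to be
estimated is
\[
p_n(T):=\Pr\big(T(\Pn)>a_n\big),\qquad a_n\to0,\quad a_n\sqrt n\to\infty .
\]
Let $\mathfrak P_T$ be the law of the sample given this event. Under a sampling
law $G$, one run of the IS estimate has relative variance $\varrho(T,G)-1$, where
\[
\varrho(T,G):=\int (d\mathfrak P_T/dG)^2\,dG ,
\]
with $\varrho=\infty$ if $\mathfrak P_T$ has no density with respect to $G$.

Ermakov \cite{E07} proved that i.i.d.\ sampling, twisted by the influence
function, is logarithmically efficient, that is, $\log\varrho=o(na_n^2)$. He later
treated the bootstrap \cite{E16}. This criterion still allows a superpolynomial
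number of runs. Broniatowski and Ritov \cite{BR} work on a finer scale. They
approximate long runs of the conditioned random walk and deduce an adaptive
scheme for the mean. They reach M and L-estimators through the equivalence of
$p_n(T)$ with the tail of the linear part, for $a_n=n^{-\alpha}$ and
$1/3<\alpha<1/2$; see also \cite{IKL}. The theory for means is developed further
by Broniatowski and Caron \cite{BC13,BC14}, and Blanchet, Leder and Glynn
\cite{BLG} obtain bounded relative error for large deviations of means. Chan and
Lai \cite{CL} use mixtures of twisted laws for functions of finitely many means.
The sample size required by a \emph{given} sampling law is studied in
\cite{CD,BS}. We know of no earlier lower bound valid for all methods on a class
of differentiable statistics.

\subsection{Two forms of differentiability}

Write $Qh:=\int h\,dQ$, let $\|Q-Q'\|$ be the uniform distance between
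distribution functions, and let $v(h)$ be the total variation of a function $h$.
Then $|Qh-Q'h|\le v(h)\|Q-Q'\|$. Fix a function $g$ with
\[
v:=v(g)<\infty,\qquad Pg=0,\qquad Pg^2=1,
\]
and constants $K,u_0>0$ and $0<\delta\le1$. We consider functionals
\[
T(Q)=Qg+R(Q),\qquad R(P)=0,
\]
defined on all probability measures and measurable on empirical measures. The
remainder satisfies one of the two conditions
\begin{align}
|R(Q)|&\le K\|Q-P\|^{1+\delta}&&\text{if }\|Q-P\|\le u_0,\tag{F}\\
|R(Q)-R(Q')|&\le Ku^\delta\|Q-Q'\|&&\text{if }\|Q-P\|,\|Q'-P\|\le u\le u_0.\tag{S}
\end{align}
Condition (F) is the Fr\'echet condition of \cite[Section 4]{BR}, for the
Kolmogorov norm and a power modulus. Condition (S) is strict differentiability
with the same modulus, and implies (F).

For example, take an L-estimator whose weight $J$ is Lipschitz and vanishes near
$0$ and $1$. With $\widehat J'=J$, its increment is
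$-\int[\widehat J(F_Q)-\widehat J(F_P)]\,dx$. For $Q$ near $P$ the integrand
vanishes outside a fixed bounded interval. Hence, after normalization, (S) holds
with $\delta=1$. Section~\ref{sec:M} gives M-estimators which satisfy (S).

\subsection{The cost of an estimate}

An \emph{algorithm} knows $P,g,K,u_0,\delta,n$ and $a_n$. It evaluates $T$ at no
more than $N$ probability measures, chosen adaptively and at random, and returns
a number $\widehat p$. All other computations are free. This covers IS, adaptive
IS, splitting and Markov chain methods, as long as they access $T$ through its
values. Let $N_n^S(\Delta)$ be the least $N\ge1$ for which some algorithm achieves
\[
\Pr\big(|\log\widehat p-\log p_n(T)|\le\Delta\big)\ge3/4
\quad\text{for every $T$ satisfying (S)}.
\]
Define $N^F_n(\Delta)$ in the same way, and set
\[
\kappa:=\sqrt n\,a_n^{1+\delta}.
\]
Our main result, Proposition~\ref{prop:main}, is that for $\Delta\ge1/10$
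\[
1+\log N^S_n(\Delta)\asymp1+\min\big\{\kappa^{2/3},\ \kappa/\sqrt\Delta\big\}.
\]

For $\delta=1$ and $a_n=n^{-\alpha}$, $0<\alpha<1/2$, the results read as follows.
Under (F), a fixed relative accuracy costs $\exp\Theta(n^{1-3\alpha})$ evaluations
when $\alpha<1/3$. So under this hypothesis no method of polynomial cost passes
the exponent $1/3$ of \cite{BR}. Under (S), one evaluation reduces the problem to
a conditioned random walk for every $\alpha>1/4$. For $\alpha<1/4$ the optimal
cost is $\exp\Theta(n^{(1-4\alpha)/3})$, while the twisted scheme can have
relative variance $\exp\Omega(n^{1-4\alpha})$. In that range a bounded number of
evaluations gives $\log p_n(T)$ within $n^{1-4\alpha}$, and a polynomial number
improves this worst-case error by a factor $O(\log^2n)$ at most.

These are minimax statements, and the hardest functionals depend on $n$. They do
not exclude a cheaper method built on the formula of one particular statistic.

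Section~\ref{sec:tw} turns $p_n(T)$ into the exponential moment of a Lipschitz
functional. Section~\ref{sec:scheme} presents the sampling scheme and proves its
optimality. Section~\ref{sec:M} deals with the linear approximation and with
M-estimators. Three proofs are deferred to the Appendix.

We write $a$ for $a_n$. Positive constants $c,C$ depend only on
$P,g,K,u_0,\delta$, unless stated otherwise. All bounds hold for large $n$,
uniformly in $T$ and $\Delta$.

\section{Empirical measures under the twisted law}\label{sec:tw}

In Sections~\ref{sec:tw} and \ref{sec:scheme}, $T$ satisfies (S). Let
$\Lambda(t):=\log Pe^{tg}$, let $I$ be its Legendre transform, and let $t\sim a$
solve $\Lambda'(t)=a$. The twisted law $\Pi:=e^{tg-\Lambda(t)}P$ satisfies
$\Pi g=a$ and $a/v\le\|\Pi-P\|\le Ca$. Let $X$ be a sample with law
$\mu:=\Pi^{\otimes n}$. We identify a sample with its empirical measure. Set
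\begin{gather*}
s:=\max(a^{1+\delta},n^{-1/2}),\qquad D:=(ns^2)^{1/3}=\max(\kappa^{2/3},1),\\
d(Q,Q'):=n\|Q-Q'\|,\qquad B_A:=\{Q:\|Q-\Pi\|\le As\}.
\end{gather*}
Note that $s/t\to0$. Define
\[
V(Q):=nt(Qg-a),\qquad f(Q):=ntR(Q),\qquad W:=V+f=nt(T-a).
\]
Under the sign $\E$ these functions are evaluated at $X$. A change of measure gives
\[
p_n(T)=e^{-nI(a)}Z,\qquad Z:=\E[e^{-V};W>0].
\]
For $Q,Q'$ at distance at most $a$ from $\Pi$, hence on $B_A$ for any fixed $A$,
\begin{equation}\label{eq:lip}
|f(Q)-f(Q')|\le Ca^{1+\delta}d(Q,Q'),\quad |V(Q)-V(Q')|\le vt\,d(Q,Q'),\quad
|f(Q)|\le Cnts .
\end{equation}

We use two classical facts. By the DKW inequality \cite{Ma}, the empirical measure
of $n$ i.i.d.\ points is at distance at least $u$ from their law with probability
at most $2e^{-2nu^2}$. In particular $\mu(B_1)\ge1/2$. By the Berry--Esseen
theorem, a sum of $n$ i.i.d.\ variables, bounded by $C$ and with variance at
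least $c$, has a distribution function within $C/\sqrt n$ of the matching normal
one. It therefore falls in any interval of length $\ell$ with probability at most
$C(\ell+1)/\sqrt n$.

\subsection{Three Lemmas}

For $\sigma>0$ put
\[
\Psi_\sigma(Q):=-\log\E e^{-\sigma d(Q,X)} .
\]
This function is $\sigma$-Lipschitz for $d$. Every $\sigma$-Lipschitz function $H$
satisfies $e^{H(x)}/\E e^H\le e^{\Psi_\sigma(x)}$. The first Lemma thus gives one
law which dominates all the laws proportional to $e^H\mu$.

\begin{lemma}\label{lem:q}
Let $\Pi$ be any continuous law, $n\ge n_0$ and $n^{-1/2}\le\sigma\le1/32$. There
is an explicit symmetric probability density $q_\sigma$ with respect to $\mu$ such
that
\[
e^{\Psi_\sigma(x)}\le\exp\big(C(n\sigma^2)^{1/3}\big)\,q_\sigma(x)
\quad\text{for $\mu$-almost all }x .
\]
Moreover $\Psi_\sigma(\Pi)\le C(n\sigma^2)^{1/3}$. The constants $n_0$ and $C$ are
absolute.
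\end{lemma}

The construction and the proof are in the Appendix. They use the dyadic splitting
of Koml\'os, Major and Tusn\'ady \cite{KMT}. The second assertion is a form of the
classical small ball bound. For Wiener measure, Dereich and Lifshits \cite{DL}
show that a ball with a typical random center has the same small ball order as a
centered one. Here the reciprocal mass must be integrated over all centers,
including very atypical ones.

\begin{lemma}\label{lem:half}
For $\lambda\in\{1,2\}$, $b\in\mathbb R$ and $u\ge0$,
\[
\E\big[e^{-\lambda V};\,V>-b,\ \|X-\Pi\|\ge u\big]\le C\frac st\,e^{\lambda b-nu^2/2}.
\]
\end{lemma}

\begin{proof}
Split the sample into two parts of size at least $n/3$. If $\|X-\Pi\|\ge u$, one
of the parts is at distance at least $u$ from $\Pi$. For each part this has
probability at most $2e^{-nu^2/2}$. Given that part, $V$ lies in a given unit
interval with probability at most $C/(t\sqrt n)\le Cs/t$, by the Berry--Esseen
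theorem for the other part. Sum over the intervals $(-b+j,-b+j+1]$, $j\ge0$.
\end{proof}

The third Lemma replaces the indicator of $W>0$ by a Lipschitz weight. For
$\theta\ge0$ put
\[
H_\theta:=f-\theta\frac st|W| .
\]
The support of $P$ contains two continuity points of $g$ with different values.
So there are intervals $J_+,J_-$ of positive $P$-mass with
$\gamma:=\inf_{J_+}g-\sup_{J_-}g>0$. Put $J:=J_+\cup J_-$ and
$\pi:=\Pi(J_+)/\Pi(J)$.

A \emph{line} $\omega$ consists of a binomial$(n,\Pi(J))$ integer $m$ and of the
following independent points: $n-m$ points with law $\Pi(\cdot|J^c)$, points
$\xi_1,\dots,\xi_m$ with law $\Pi(\cdot|J_+)$, and points $\zeta_1,\dots,\zeta_m$
with law $\Pi(\cdot|J_-)$. For $0\le k\le m$, let $L_k$ be the sample made of the
first $n-m$ points and of $\xi_1,\dots,\xi_k,\zeta_{k+1},\dots,\zeta_m$. Let $w_k$
be the binomial$(m,\pi)$ weights. For every $h\ge0$,
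\begin{equation}\label{eq:line}
\E h(X)=\E\sum_kw_kh(L_k).
\end{equation}
We say that $\omega$ \emph{meets} $B_A$ if some $L_k$ belongs to $B_A$.

\begin{lemma}\label{lem:line}
For each $A\ge1$ there are constants $A_1$, $A':=3A+A_1$ and $\theta(A)$ with the
following properties. Let $\mathcal J:=\{k:|k-m\pi|\le A_1ns\}$. If $\omega$ meets
$B_A$, then $L_k\in B_{A'}$ for all $k\in\mathcal J$. The variable
\[
Y(\omega):=\one\{\omega\text{ meets }B_A\}
\sum_{k\in\mathcal J}w_ke^{-V(L_k)}\one\{W(L_k)>0\}
\]
satisfies
\begin{enumerate}
\item[(a)] $\E[e^{-V};W>0,\,X\in B_A]\le\E Y\le Z$;
\item[(b)] $Y\le C_{A,\theta}\,\frac st\sum_kw_ke^{H_\theta(L_k)}\one\{L_k\in B_{A'}\}$
for each fixed $\theta\ge0$;
\item[(c)] $\frac st\,\E[e^{H_\theta};X\in B_A]\le C_AZ$ for $\theta=\theta(A)$.
\end{enumerate}
\end{lemma}

The proof is in the Appendix.

\subsection{From the rare event to a Lipschitz weight}

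The next Lemma, also proved in the Appendix, localizes the conditional law.

\begin{lemma}\label{lem:loc}
We have $Z\ge c\frac st\exp(f(\Pi)-Cns^2)$. For every $\varepsilon>0$, every large
enough fixed $A$ and $\lambda\in\{1,2\}$,
\[
\E[e^{-\lambda V};W>0,\,X\notin B_A]\le\varepsilon\,(t/s)^{\lambda-1}Z^\lambda .
\]
\end{lemma}

We now fix the constants; none of them depends on $T$. Take $A$ as in
Lemma~\ref{lem:loc} with $\varepsilon=1/100$, and let $A'$ and $Y$ be associated
with it. Put $\theta:=\theta(3A')$ and $H:=H_\theta$. By \eqref{eq:lip}, $H$ is
$\sigma$-Lipschitz for $d$ on $B_{3A'}$, where $\sigma=Cs$ for some $C\ge1$. Write
$\Psi:=\Psi_\sigma$ and $q:=q_\sigma$.

\begin{proposition}\label{prop:red}
We have
\begin{gather}
0.99\,Z\le\E Y\le C\frac st\,\E[e^H;X\in B_{A'}],\label{eq:up}\\
\frac st\,e^{H(Q)-\Psi(Q)}\le CZ\qquad\text{for every }Q\in B_{A'}.\label{eq:key}
\end{gather}
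\end{proposition}

\begin{proof}
Inequality \eqref{eq:up} follows from Lemma~\ref{lem:loc},
Lemma~\ref{lem:line}(a),(b) and \eqref{eq:line}.

Let $Q\in B_{A'}$. Then $d(Q,X)\le2A'ns$ for $X\in B_{A'}$, an event of probability
at least $1/2$. Also $d(Q,X)>2A'ns$ for $X\notin B_{3A'}$. Hence
$e^{-\Psi(Q)}\le2\E[e^{-\sigma d(Q,X)};X\in B_{3A'}]$. By the Lipschitz property,
$e^{H(Q)-\Psi(Q)}\le2\E[e^H;X\in B_{3A'}]$. Apply Lemma~\ref{lem:line}(c) with
$3A'$ in place of $A$.
\end{proof}

Combining \eqref{eq:key} with Lemma~\ref{lem:q} gives
\begin{equation}\label{eq:dom}
\frac st\,e^{H(x)}\le e^{CD}Z\,q(x)\qquad\text{for $\mu$-almost all }x\in B_{A'} .
\end{equation}

\section{A sampling scheme for the whole class}\label{sec:scheme}

\begin{proposition}\label{prop:main}
For $\Delta\ge1/10$ put $\phi:=\min\{\kappa^{2/3},\kappa/\sqrt\Delta\}$. Then
\[
c\,e^{c\phi}\le N^S_n(\Delta)\le C\,e^{C\phi}.
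\]
Moreover the sampling law $G^*:=\frac12(1+q)\mu$ satisfies, for every $T$ obeying (S),
\begin{equation}\label{eq:var}
\varrho(T,G^*)\le Ca^{-\delta}\exp(C\kappa^{2/3}).
\end{equation}
\end{proposition}

The proof occupies this Section.

\subsection{The algorithm}\label{sec:alg}

The law $G^*$ is a defensive mixture in the sense of Hesterberg \cite{He}, and
\[
\varrho(T,G^*)=2Z^{-2}\,\E\big[e^{-2V}/(1+q);W>0\big].
\]
When $W>0$ we have $e^{-V}=e^{f-W}\le e^H$, because $\theta s/t\le1$. By
\eqref{eq:dom}, the set $B_{A'}$ contributes at most $2(t/s)e^{CD}$. By
Lemma~\ref{lem:loc} with $\lambda=2$, its complement contributes at most $t/s$.
Since $t/s\le Ca^{-\delta}$, this proves \eqref{eq:var}.

To remove the factor $a^{-\delta}$ we sum exactly along a line. This is a discrete
form of line sampling \cite{KPS}, with the weights of Veach and Guibas \cite{VG}.
One run is as follows.

\begin{enumerate}
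\item Draw $x$ from $q\mu$. Let $m$ and $k$ be its numbers of points in $J$ and $J_+$.
\item Label these points $\xi_1,\dots,\xi_k$ and $\zeta_{k+1},\dots,\zeta_m$, each
group in random order. Draw the missing $\xi$'s and $\zeta$'s independently. This
gives a line $\omega$.
\item If $\omega$ meets $B_A$, find the indices $l\in\mathcal J$ with $T(L_l)>a$.
\item Return $e^{-nI(a)}Y(\omega)/\bar q(\omega)$, where
$\bar q(\omega):=\sum_lw_lq(L_l)$.
\end{enumerate}

The pair $(\omega,k)$ has density $w_kq(L_k)$ with respect to the original law of a
line times counting measure. So $\omega$ has density $\bar q$, and $Y/\bar q$ has
mean $\E Y\in[0.99Z,Z]$. By Lemma~\ref{lem:line}(b) and \eqref{eq:dom},
$0\le Y/\bar q\le e^{CD}Z$ almost surely. By Chebyshev's inequality, the average
of $Ce^{CD}$ runs estimates $\log p_n(T)$ within $1/10$ with probability at
least $3/4$.

Only Step 3 evaluates $T$. Suppose that the undecided indices have diameter $\ell$.
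By \eqref{eq:lip}, one evaluation at any of them gives $f$ at all of them within
$Ca^{1+\delta}\ell$. The sequence $V(L_l)$ is known and has increments at least
$\gamma t$. So the indices which remain undecided have diameter at most
$Ca^\delta\ell$. Starting from $\ell\le n$, Step 3 needs at most
$2+C\log n/\log(1/a)$ evaluations. This number is bounded if $a\le n^{-1/5}$.
Otherwise $D\ge n^{1/15}$, and it is at most $CD$. Therefore
\begin{equation}\label{eq:fine}
N^S_n(1/10)\le e^{CD}.
\end{equation}

\subsection{Coarser estimates}

We now show that there is a constant $C_1$ such that
\begin{equation}\label{eq:coarse}
N_n^S(C\Delta)\le\exp\big(C+C\sqrt{ns^2/\Delta}\,\big)\qquad\text{for }\Delta\ge C_1D .
\end{equation}
Together with \eqref{eq:fine}, this gives the upper bound of
Proposition~\ref{prop:main}. We replace $\log Z$ by a maximum, as in the mean field
approximations of Chatterjee and Dembo \cite{CDe}, and compute this maximum on a net.

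Let $\mathcal C$ be the set of laws which have a density with respect to $\Pi$ of
total variation at most $8\sigma$. We claim that every sample $x$ satisfies
\begin{equation}\label{eq:dist}
\sigma\,d(x,\mathcal C)\le\Psi_{2\sigma}(x)-\Psi_\sigma(x).
\end{equation}
Let $\nu$ be the law proportional to $e^{-2\sigma d(x,\cdot)}\mu$. It is
exchangeable, so its one-point marginal $\nu_1$ is the mean of the empirical
measure. By Jensen's inequality and the convexity of $d(x,\cdot)$,
\[
e^{\Psi_{2\sigma}(x)-\Psi_\sigma(x)}=\int e^{\sigma d(x,x')}\nu(dx')
\ge e^{\sigma d(x,\nu_1)} .
\]
Fix all the points of $x'$ except one, say $y$. For some function $F$ which does not
depend on $y$,
\[
d(x,x')=\max\Big\{\sup_{u<y}|F(u)|,\ \sup_{u\ge y}|F(u)+1|\Big\}.
\]
This is the maximum of a nondecreasing and a nonincreasing function of $y$. Its
oscillation is at most $1$, so its total variation is at most $2$. The conditional
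density of $y$ under $\nu$ therefore has variation at most
$4\sigma e^{2\sigma}\le8\sigma$. Averaging gives $\nu_1\in\mathcal C$, and
\eqref{eq:dist} follows.

Let $\mathcal G$ be the set of samples $x\in B_{A'}$ with
$\sigma d(x,\mathcal C)<\Delta$. It does not depend on $T$. By \eqref{eq:key},
\eqref{eq:dist} and Lemma~\ref{lem:q},
\[
\frac st\,\E[e^H;X\in B_{A'}\setminus\mathcal G]
\le CZe^{-\Delta}\,\E e^{\Psi_{2\sigma}}\le Ze^{CD-\Delta}.
\]
If $C_1$ is large, this term is absorbed in the left side of \eqref{eq:up}. Then
\[
Z\le C\frac st\,\E[e^H;X\in\mathcal G]
\le C\frac st\,\E e^{\Psi}\,\sup_{\mathcal G}e^{H-\Psi}.
\]
Since $\E e^\Psi\le e^{CD}$, this and \eqref{eq:key} give
\begin{equation}\label{eq:max}
\Big|\log(tZ/s)-\sup_{\mathcal G}(H-\Psi)\Big|\le CD .
\end{equation}

By Bronshtein's theorem \cite{Br}, the convex functions on $[0,1]$ which are bounded
by $1$ and $1$-Lipschitz are covered by $\exp(C+C\eta^{-1/2})$ uniform balls of
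radius $\eta$. Transform $\Pi$ into the uniform law. For $Q\in\mathcal C$, the
derivative of $F_Q(u)-u$ has mean zero and variation at most $8\sigma$. So
$F_Q(u)-u$ is $16\sigma$ times a difference of two such convex functions. It follows
that $\mathcal C$ is covered by $\exp(C+C\sqrt{n\sigma^2/\Delta})$ balls of
$d$-radius $\Delta/\sigma$.

Hence $\mathcal G$ contains a $4\Delta/\sigma$-net of at most that size. Each value
of $H$ costs one evaluation, and $\Psi$ does not involve $T$. As $H-\Psi$ is
$2\sigma$-Lipschitz, its maximum on the net is within $8\Delta$ of the supremum in
\eqref{eq:max}. This proves \eqref{eq:coarse}.

\subsection{Optimality among all algorithms}

We use Bakhvalov's device of a hidden bump \cite{Ba}. It is applied to Lipschitz
integrands on Banach spaces in \cite{CDMR}, and to partition functions in finite
dimension in \cite{HB}.

\begin{lemma}\label{lem:hide}
Suppose that the sets $\{Q:T_j(Q)\ne T_0(Q)\}$, $1\le j\le M$, are disjoint, and
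that $\log(p_n(T_j)/p_n(T_0))>2\Delta$ for all $j\ge1$. An algorithm which has
accuracy $\Delta$ with probability $3/4$ on each of $T_0,\dots,T_M$ needs
$N\ge M/2$ evaluations.
\end{lemma}

\begin{proof}
Run the algorithm on $T_0$. For some $j$, it evaluates in the $j$-th set with
probability at most $N/M$. Outside this event, the run on $T_j$ with the same random
numbers gives the same output. No output is accurate for both $T_0$ and $T_j$, so
$3/4+3/4\le1+N/M$.
\end{proof}

For the lower bound in Proposition~\ref{prop:main} we may assume that $\phi$ is
large. Then $s=a^{1+\delta}$ and $\kappa^2=ns^2=D^3$. Put
\[
c_0:=K(2v)^{-\delta},\qquad
\varepsilon:=\min\Big\{\frac18,\frac{c_0}{4(\theta+2)}\Big\}.
\]
Around a continuity point of $g$ in the support of $P$, choose a closed interval
$J_0$ on which $g$ has variation at most $\varepsilon$. Then $p_0:=\Pi(J_0)\ge c$.

Cut $J_0$ into $m$ cells of equal $\Pi$-mass, with $m$ to be chosen. Let $\chi_j$ be
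$1$ on the left half (in mass) of cell $j$, $-1$ on its right half, and $0$
elsewhere. For $e\in\{-1,1\}^m$ define
\[
Q_e:=\Big(1+\frac{\varepsilon s}m\sum_je_j\chi_j\Big)\Pi,\qquad
r:=\frac{\varepsilon p_0ns}{2m^2}.
\]
Then $d(Q_e,\Pi)=r$, so $Q_e\in B_1$. Also $d(Q_e,Q_{e'})=2r$ for $e\ne e'$. Let
\[
T_0(Q):=Qg,\qquad T_e(Q):=Qg+\frac{c_0a^\delta}{n}\big(r-d(Q,Q_e)\big)_+ .
\]
The sets $\{T_e\ne T_0\}$ are disjoint. On each of them
$\|Q-P\|\ge a/v-2s\ge a/(2v)$. By the choice of $c_0$, each $T_e$ satisfies (S).

We apply \eqref{eq:key} to $T_e$ at the point $Q_e$. The measure $Q_e-\Pi$ is carried
by $J_0$, so $n|Q_eg-a|\le\varepsilon r$. Therefore
\[
H(Q_e)\ge tc_0a^\delta r-\theta s(\varepsilon+c_0a^\delta)r
=sr\big(c_0-\theta\varepsilon+o(1)\big).
\]
Next let $\ell_e:=\log(dQ_e/d\Pi)$. We have $v(\ell_e)\le8\varepsilon s\le\sigma$.
From $\log(1+x)\le x$ we get
\[
nQ_e\ell_e\le np_0(\varepsilon s/m)^2=2\varepsilon sr .
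\]
Hence
\[
\frac{d\mu}{dQ_e^{\otimes n}}(x)=e^{-\sum_i\ell_e(x_i)}
\ge e^{-2\varepsilon sr-\sigma d(Q_e,x)} .
\]
The last assertion of Lemma~\ref{lem:q}, for the law $Q_e$ and the parameter
$2\sigma$, now gives $\Psi(Q_e)\le2\varepsilon sr+CD$. By the choice of
$\varepsilon$,
\[
H(Q_e)-\Psi(Q_e)\ge c_0sr/2-CD .
\]
For $T_0$, Lemma~\ref{lem:half} with $b=u=0$ gives $Z\le Cs/t$. So \eqref{eq:key}
yields
\[
\log\frac{p_n(T_e)}{p_n(T_0)}\ge c_1\frac{\kappa^2}{m^2}-C_2D ,
\]
where $c_1$ and $C_2$ do not depend on $m$.

Choose $m=\lfloor c_2\phi\rfloor$. Since $\kappa^2/\phi^2=\max(D,\Delta)$, the right
side exceeds $2\Delta$ when $c_2$ is small. Lemma~\ref{lem:hide} gives
$N^S_n(\Delta)\ge2^{m-1}$. This completes the proof of
Proposition~\ref{prop:main}.\qed

\section{The linear approximation and M-estimators}\label{sec:M}

\subsection{The range of the Fr\'echet condition}

\begin{proposition}\label{prop:F}
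We have $c\exp(c\,na^{2+\delta})\le N^F_n(1/10)\le C\exp(C\,na^{2+\delta})$.
\end{proposition}

\begin{proof}
Let $\Gamma(b):=\Pr(\Pn g>b)$. By Cram\'er's theorem \cite[Chapter VIII]{Pe},
$\Gamma(b)\sim e^{-nI(b)}/(b\sqrt{2\pi n})$ when $b\to0$ and $b\sqrt n\to\infty$.
Also $I'(b)\sim b$.

For the lower bound take $\eta:=K(a/2v)^{1+\delta}$. The law of $\Pn$ has no atoms.
So the slab $\{a-\eta<\Pn g\le a\}$ contains
$M:=\lfloor\Gamma(a-\eta)/\Gamma(a)\rfloor-1$ disjoint sets $S_j$ of empirical
measures, each of probability $\Gamma(a)$. On the slab $\|\Pn-P\|\ge a/(2v)$. Hence
$T_j(Q):=Qg+\eta\one_{S_j}(Q)$ satisfies (F), and $p_n(T_j)=2\Gamma(a)$. Since
$\Gamma(a-\eta)/\Gamma(a)\ge\frac12\exp(c\,na^{2+\delta})$, Lemma~\ref{lem:hide}
gives the bound.

For the upper bound take $\eta:=Ka^{1+\delta}$. We have $|R(\Pn)|\le\eta$ outside an
event of probability at most $2e^{-2na^2}=o(\Gamma(a+\eta))$. Thus
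\[
p_n(T)\sim\Gamma(a-\eta)\,\Pr\big(T(\Pn)>a\mid\Pn g>a-\eta\big).
\]
The conditional probability is at least
$(1-o(1))\Gamma(a+\eta)/\Gamma(a-\eta)\ge c\exp(-Cna^{2+\delta})$. Estimate it by the
frequency of hits in independent draws of the conditioned sample.
\end{proof}

\subsection{Reduction to a conditioned random walk}

Under (S), it is enough to correct the level of the linear part as long as
$\kappa\to0$.

\begin{proposition}\label{prop:lin}
Let $T$ satisfy (S), let $\kappa\to0$, and put $b:=2a-T(\Pi)$. Then
$p_n(T)\sim\Pr(\Pn g>b)$. The total variation distance between $\mathfrak P_T$ and
the law of the sample given $\Pn g>b$ tends to $0$.
\end{proposition}

\begin{proof}
Here $ns^2=1$, so $Z\ge c\frac ste^{f(\Pi)}$ by Lemma~\ref{lem:loc}. The two events
are $\{V>-f\}$ and $\{V>-f(\Pi)\}$. It suffices to show that the integral of $e^{-V}$
over their symmetric difference is $o(Z)$.

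By Lemmas~\ref{lem:loc} and \ref{lem:half}, the part outside $B_{\bar A}$ is an
arbitrarily small multiple of $Z$ when the constant $\bar A$ is large. On
$B_{\bar A}$, \eqref{eq:lip} gives $|f-f(\Pi)|\le\eta:=C\bar A\kappa\to0$. By the
Berry--Esseen theorem, the remaining part is at most
\[
e^{f(\Pi)+\eta}\,\mu\big(|V+f(\Pi)|\le\eta\big)
\le Ce^{f(\Pi)}\frac{\eta+t}{t\sqrt n}=o(Z).\qedhere
\]
\end{proof}

So any total variation approximation of the conditioned walk, such as those of
\cite{BR,BC14} under their own hypotheses, also approximates $\mathfrak P_T$. For
$\delta=1$ this holds whenever $a_n=o(n^{-1/4})$.

\subsection{Ratio M-estimators}

The functionals $T_e$ above are Lipschitz but not smooth. For a sampling law chosen
from the influence function alone, the same exponent is forced by smooth
M-estimators. Let $\mathcal H$ be the set of functions $h$ with $Ph=0$ and
$v(h)\le1/2$; they satisfy $|h|\le1/2$. The root $z$ of $\int(g-z(1-h))\,dQ=0$ is
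\[
T_h(Q)=\frac{Qg}{1-Qh}.
\]
Its remainder is $Qg\cdot Qh/(1-Qh)$. So every $T_h$ has influence function $g$ and
satisfies (S) with $\delta=1$ and a constant $K$ which depends only on $v$.

\begin{proposition}\label{prop:M}
\emph{(i)} Fix $h\in\mathcal H$ which is not a multiple of $g$ in $L^2(P)$. With $c$
depending on $h$, the twisted scheme satisfies
\[
\varrho(T_h,\Pi^{\otimes n})\ge c\,a\sqrt n\,\exp(c\,na^4).
\]
If $na^4\to\infty$, the total variation distance between $\mathfrak P_{T_h}$ and the
law of the sample given $\Pn g>b$ tends to $1$, uniformly in $b\in[a/2,2a]$.

\emph{(ii)} Every law $G$ on $\mathbb R^n$ satisfies
$\sup_{h\in\mathcal H}\varrho(T_h,G)\ge c\exp\big(c(na^4)^{1/3}\big)$.
\end{proposition}

\begin{proof}
Write $\mathcal A(G,G'):=\int\sqrt{dG\,dG'}$. For $i=1,2$, let $b_i\in[a/2,2a]$ and let
$u_i$ satisfy $Pu_i=0$ and $|u_i-g|\le a$. Let $\Pi_i\propto e^{\tau_iu_i}P$ be such
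that $\Pi_iu_i=b_i$; then $\tau_i\asymp a$. Put $V_i:=n\tau_i(\Pn u_i-b_i)$. The law
$\mathfrak P_i$ of the sample given $\Pn u_i>b_i$ has density
$e^{-V_i}\one\{V_i>0\}/Z_i$ with respect to $\Pi_i^{\otimes n}$. By the
Berry--Esseen theorem,
\[
Z_i\ge e^{-1}\Pi_i^{\otimes n}(0<V_i\le1)\ge c/(a\sqrt n).
\]
Let $\E^\circ$ refer to i.i.d.\ points with law proportional to
$e^{(\tau_1u_1+\tau_2u_2)/2}P$. Then
\[
\mathcal A(\mathfrak P_1,\mathfrak P_2)=\frac{\mathcal A(\Pi_1,\Pi_2)^n}{\sqrt{Z_1Z_2}}\,
\E^\circ\big[e^{-(V_1+V_2)/2};V_1>0,V_2>0\big].
\]
By the Berry--Esseen theorem again, the last expectation is at most $C/(a\sqrt n)$.
The same bound holds for $\E^\circ[e^{-V_1/2};V_1>0]$.

On $[0,1]$ the function $\psi(x):=\log Pe^{(1-x)\tau_1u_1+x\tau_2u_2}$ satisfies
\[
\psi''\ge cP(\tau_1u_1-\tau_2u_2)^2\ge ca^2\beta^2,
\]
where $\beta$ is the $L^2(P)$ distance from $u_1$ to the span of $u_2$. Since
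$\log\mathcal A(\Pi_1,\Pi_2)=\psi(\frac12)-\frac12(\psi(0)+\psi(1))$, we obtain
\begin{equation}\label{eq:aff}
\mathcal A(\mathfrak P_1,\mathfrak P_2)\le Ce^{-cna^2\beta^2},\qquad
\mathcal A(\mathfrak P_1,\Pi_2^{\otimes n})\le\frac{Ce^{-cna^2\beta^2}}{(a\sqrt n)^{1/2}} .
\end{equation}

(i) The event $T_h(\Pn)>a$ is $\Pn(g+ah)>a$. Apply \eqref{eq:aff} with $u_1=g+ah$ and
$u_2=g$, so that $\beta\ge ca$. The first bound gives the statement on total
variation. The second gives the statement on $\varrho$, because
$\varrho\ge\mathcal A^{-2}$ by Jensen's inequality.

(ii) We may assume that $na^4$ is large. Cut $\mathbb R$ into $m$ cells of equal
$P$-mass, and define $\chi_j$ as before, with $P$ in place of $\Pi$. The functions
$h_e:=\frac1{8m}\sum_je_j\chi_j$ belong to $\mathcal H$. By the Gilbert--Varshamov
bound, there are $M=\lceil e^{m/8}\rceil$ sign vectors at mutual Hamming distance at
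least $m/4$. For two of them,
\[
P(h_e-h_{e'})^2\ge\frac1{64m^2},\qquad
\big|P\big[(h_e-h_{e'})(g+ah_{e'})\big]\big|\le\frac C{m^2};
\]
the second bound uses $\sum_j|Pg\chi_j|\le v/(2m)$. For $u_1=g+ah_e$, $u_2=g+ah_{e'}$
and large $m$, this gives $\beta\ge ca/m$.

Take $m=\lfloor c_3(na^4)^{1/3}\rfloor$ with $c_3$ small. By \eqref{eq:aff}, the $M$
conditional laws have pairwise affinities at most $Ce^{-m}\le1/(2M)$. Let $S_e$ be the
set where the density of $\mathfrak P_{T_{h_e}}$ exceeds all the others. These sets
are disjoint. Also $\mathfrak P_{T_{h_e}}(S_e^c)\le1/2$, since it is bounded by the
sum of the affinities with the other laws. For some $e$ we have $G(S_e)\le1/M$. The
Cauchy--Schwarz inequality then gives $\varrho(T_{h_e},G)\ge M/4$.
\end{proof}

\begin{remark}
By (i), the range $a_n=o(n^{-1/4})$ of Proposition~\ref{prop:lin} has the right
exponent even for one fixed smooth statistic. By (ii) and \eqref{eq:var}, when
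$a_n=n^{-\alpha}$ with $0<\alpha<1/4$,
\[
\inf_G\sup_{h\in\mathcal H}\log\varrho(T_h,G)\asymp n^{(1-4\alpha)/3}.
\]
\end{remark}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:q}}

By the probability transform we may take $\Pi$ uniform on $(0,1]$. Put
$r:=(n/\sigma)^{1/3}$. Then $n^{1/3}\le r\le\sqrt n$ and
$\sigma r=n/r^2=(n\sigma^2)^{1/3}$. For an integer $m\in(r,n]$ put
\[
y:=m/r^2\in[1/r,r],\qquad \rho=\rho_m:=r\min(y,1/y)^{1/8}.
\]
We have $r^{7/8}\le\rho\le m^{7/8}$. Hence $n^{1/4}\le\rho\le m/2$ for large $n$.

\paragraph{A binomial estimate.}
Let $b_m$ be the binomial$(m,1/2)$ weights. Put
\[
\beta_m(k):=\sum_{|j-k|\le\rho}b_m(j),\qquad z:=|k-m/2| .
\]
Suppose that $k=m/2+z$ and that $i\le z$ is a positive integer. The inequality
$\log(x/x')\ge2(x-x')/(x+x')$, valid for $x\ge x'>0$, gives
\[
\log\frac{b_m(k-i)}{b_m(k)}=\sum_{l=0}^{i-1}\log\frac{k-l}{m-k+l+1}
\ge\frac{2(2zi-i^2)}{m+1}\ge\frac{zi}m .
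\]
At least $\rho/8$ integers $i$ lie in $[\rho/4,\rho/2]$. By symmetry,
$b_m(k)/\beta_m(k)\le(8/\rho)e^{-z\rho/(4m)}$ whenever $z\ge\rho/2$. Summing a geometric
series, we get
\begin{equation}\label{eq:bin}
\sum_{k:\,z\ge z_0}\frac{b_m(k)}{\beta_m(k)}\le80\frac m{\rho^2}e^{-z_0\rho/(4m)}
\qquad(z_0\ge\rho/2).
\end{equation}
The indices with $z<\rho/2$ are within $\rho$ of each other, so they contribute at most
$1$ to the full sum. Since $m/\rho^2=\max(y^{3/4},y^{5/4})$, it follows that
\begin{equation}\label{eq:norm}
\log\sum_k\frac{b_m(k)}{\beta_m(k)}\le\log\Big(1+640\frac{m^2}{\rho^4}\Big)
\le C\min(y^{3/2},y^{1/2}).
\end{equation}

\paragraph{The sampling law.}
Call $k$ \emph{balanced} if $z\le m/4$. By \eqref{eq:bin} and $\sigma\le1/32$,
\[
\varepsilon_m:=\sum_{k\text{ unbalanced}}e^{\sigma\rho}\frac{b_m(k)}{\beta_m(k)}
\le80n\,e^{-n^{1/4}/32}\le\frac1n .
\]
Let $Z_m$ be the sum of $b_m(k)/\beta_m(k)$ over the balanced $k$. Define the
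probability weights
\[
b^*_m(k):=\frac{b_m(k)}{\beta_m(k)}\times
\begin{cases}(1-\varepsilon_m)/Z_m&\text{if $k$ is balanced},\\
e^{\sigma\rho_m}&\text{otherwise}.\end{cases}
\]
Start with $n$ points in $(0,1]$. A dyadic interval which holds $m>r$ points is
\emph{split}: it sends $k$ points to its left half, with $k$ drawn from $b^*_m$, and
the others to its right half. In an interval which holds at most $r$ points, they are
placed independently and uniformly. The procedure stops almost surely, since each
split is balanced with probability at least $1-1/n$. Finally the points are put in
random order.

With $b_m$ in place of $b^*_m$ this procedure generates $\mu$. So the density is
\[
q_\sigma(x)=\prod_{I\text{ split}}\frac{b^*_{m_I}(k_I)}{b_{m_I}(k_I)},
\]
where $m_I$ and $k_I$ count the points of $x$ in $I$ and in its left half.

Fix $M>0$. The intervals with a balanced split and $m_I\in(3M/4,M]$ are pairwise
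disjoint, because their halves hold at most $3M/4$ points. So there are at most
$4n/(3M)$ of them, and at most one on each branch of the dyadic tree. Sum over
$M=r^2(4/3)^j$, $j\in\mathbb Z$. This gives two bounds:
\begin{itemize}
\item the right side of \eqref{eq:norm}, summed over all balanced splits, is at most
$Cn/r^2$;
\item along any branch, the sum of $\rho_{m_I}$ over balanced splits is at most $Cr$.
\end{itemize}
There are fewer than $n$ balanced splits, so the product of their factors
$1-\varepsilon_{m_I}$ is at least $1/e$. Let $U(x)$ be the sum of $\rho_{m_I}$ over all
unbalanced splits. Then
\begin{equation}\label{eq:qlow}
q_\sigma(x)\ge e^{-Cn/r^2}\,e^{\sigma U(x)}\prod_{I\text{ split}}\beta_{m_I}(k_I)^{-1}.
\end{equation}

\paragraph{A coupling.}
Fix a sample $x$ with distinct points. Attach to each dyadic interval $I$ an
independent sequence of fair $0$--$1$ variables, with partial sums $S_I(\cdot)$.
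Generate $X$ with law $\mu$ by sending $S_I(m'_I)$ of its $m'_I$ points in $I$ to the
left half. Consider the event
\[
|S_I(m_I)-k_I|\le\rho_{m_I}\quad\text{for every interval $I$ which is split for }x .
\]
Its probability is $\prod_I\beta_{m_I}(k_I)$.

Let $F(u)$ be the number of points of $X$ in $(0,u]$ minus that of $x$, so that
$F(0)=F(1)=0$. For $I=(u,u']$ with midpoint $\bar u$ we have $F(u')-F(u)=m'_I-m_I$ and
\[
F(\bar u)-F(u)=\big[S_I(m'_I)-S_I(m_I)\big]+\big[S_I(m_I)-k_I\big].
\]
The first bracket lies between $0$ and $m'_I-m_I$. So on the above event, for every
split interval,
\[
|F(\bar u)|\le\max(|F(u)|,|F(u')|)+\rho_{m_I}.
\]
On a terminal interval $(u,u']$, which holds at most $r$ points of $x$, we have
$F(u)-r\le F\le F(u')+r$. Summing along branches gives $d(x,X)\le Cr+U(x)$. Hence
\begin{equation}\label{eq:psi}
e^{-\Psi_\sigma(x)}\ge e^{-C\sigma r}e^{-\sigma U(x)}\prod_{I\text{ split}}\beta_{m_I}(k_I).
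\end{equation}
Multiplying \eqref{eq:qlow} by \eqref{eq:psi} proves the first assertion.

For the second, take $x_i=(i-\frac12)/n$. Then $d(x,\Pi)\le1$, and every split has
$z\le1/2$, so $U(x)=0$. As $b_m$ is symmetric and unimodal, $\beta_m$ is maximal at
such a central index $k$. Thus $1/\beta_m(k)\le\sum_jb_m(j)/\beta_m(j)$. By
\eqref{eq:norm} and \eqref{eq:psi}, $\Psi_\sigma(x)\le Cn/r^2$. Finally
$\Psi_\sigma(\Pi)\le\Psi_\sigma(x)+\sigma$.\qed

\subsection{Proof of Lemma \ref{lem:line}}

Write $V_k,f_k,W_k$ for the values at $L_k$. Note that $d(L_k,L_l)\le|k-l|$.

Suppose that $L_j\in B_A$. Then $j$ and $m-j$ are within $2Ans$ of $n\Pi(J_+)$ and
$n\Pi(J_-)$ respectively. So $m\ge cn$ and $|j-m\pi|\le2Ans$. By \eqref{eq:lip},
$|W_j|\le C_3Ants$ for some constant $C_3$. Put
\[
A_1:=(2+2C_3/\gamma)A+3 .
\]
Then $\mathcal J\subset[0,m]$ for large $n$, and $\mathcal J$ contains every index $k$
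with $L_k\in B_A$. For $k\in\mathcal J$ we have $|k-j|\le(A_1+2A)ns$, hence
$L_k\in B_{A'}$. Statement (a) now follows from \eqref{eq:line}.

The increments of $V_k$ lie in $[\gamma t,vt]$. On $\mathcal J$ those of $f_k$ are
$O(s)=o(t)$. Also $w_{k+1}/w_k=(m-k)\pi/((k+1)(1-\pi))$. Therefore, for
$k,k+1\in\mathcal J$,
\[
\frac{\gamma t}2\le W_{k+1}-W_k\le2vt,\qquad
\Big|\log\frac{w_{k+1}e^{f_{k+1}}}{w_ke^{f_k}}\Big|\le C_4s ,
\]
where $C_4$ depends on $A$.

Let $k^*$ be the first index of $\mathcal J$ with $W_k>0$. By the bound on $W_j$, this
index exists and $|k^*-j|\le2C_3Ans/\gamma+1$. Since $1\le1/s\le ns$, all indices within
$1/s$ of $k^*$ belong to $\mathcal J$. For $k\in\mathcal J$,
\[
\frac{\gamma t}2\big(|k-k^*|-1\big)\le|W_k|\le2vt\big(|k-k^*|+1\big).
\]
Put $M:=w_{k^*}e^{f_{k^*}}$. We have $e^{-V}=e^{f-W}$ and $s=o(t)$, so comparison with
geometric series gives
\[
cM/t\le Y\le CM/t .
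\]
For any fixed $\theta$, the terms with $|k-k^*|\le1/s$ give
$\sum_{k\in\mathcal J}w_ke^{H_\theta(L_k)}\ge c_{A,\theta}M/s$. This proves (b).

Take $\theta=\theta(A):=2(C_4+1)/\gamma$. The term of index $k$ is then at most
$C_AMe^{-s|k-k^*|}$. Hence
\[
\frac st\sum_kw_ke^{H_\theta(L_k)}\one\{L_k\in B_A\}\le C_AY .
\]
This also holds when $\omega$ does not meet $B_A$, since both sides vanish. Taking
expectations proves (c).\qed

\subsection{Proof of Lemma \ref{lem:loc}}

By \eqref{eq:lip}, $H_{\theta(1)}\ge f(\Pi)-Cns^2$ on $B_1$. Since $\mu(B_1)\ge1/2$,
Lemma~\ref{lem:line}(c) with $A=1$ gives
\begin{equation}\label{eq:Zlow}
Z\ge c\frac st\exp\big(f(\Pi)-Cns^2\big).
\end{equation}

If $\|Q-\Pi\|=u\le u_0/2$, condition (S) gives
\[
|f(Q)-f(\Pi)|\le Cna(a+u)^\delta u\le Cnsu+Ca^\delta nu^2 ;
\]
for the second inequality, consider $u\le a$ and $u>a$ separately. By
Lemma~\ref{lem:half}, the shell $js<\|X-\Pi\|\le\min((j+1)s,u_0/2)$ contributes to
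$\E[e^{-\lambda V};W>0]$ at most
\[
C\frac st\exp\Big\{\lambda f(\Pi)+ns^2\big(C(j+1)+Ca^\delta(j+1)^2-j^2/2\big)\Big\}.
\]
For a large integer $A$ and large $n$, the sum over $j\ge A$ is at most
\[
C\frac st\exp\big(\lambda f(\Pi)-ns^2A^2/4\big).
\]
By \eqref{eq:Zlow} and $ns^2\ge1$, this is at most
$\frac\varepsilon2(t/s)^{\lambda-1}Z^\lambda$ when $A$ is large enough.

It remains to treat $\|X-\Pi\|>u_0/2$. Since $|V|\le vnt=o(n)$, the DKW inequality bounds
this part by $e^{-cn}$. It is negligible, because $Z\ge e^{-o(n)}$ by \eqref{eq:Zlow}
and \eqref{eq:lip}.\qed

\end{document}
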